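\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Act}{\textsc{Act}}
\newcommand{\Roll}{\textsc{Rollout}}

\title{Policy Gradient Beyond Linear Policies:\\ Global Convergence with Optimal Complexity\\ for the Linear Convex Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
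\maketitle

\begin{abstract}
Policy gradient methods solve the linear quadratic regulator in polynomial time, but the argument depends on the optimal policy being a matrix. When a noisy linear system has saturating actuators or a non-quadratic cost, the optimal policy is in general a nonlinear function of a high dimensional state. This work determines the complexity of computing it for smooth, strongly convex costs and convex input constraints. An accelerated policy gradient method with multilevel rollouts is shown to come within $\eps$ of the best of \emph{all} causal policies. For plants with bounded memory it uses $(C_0/\eps)^{O(\sqrt\kappa)}$ simulator calls per time step, where $C_0$ is the initial cost and $\kappa$ is the condition number. This count does not depend on the dimension or on the horizon. Conversely, every algorithm needs $(C_0/\eps)^{\Omega(\sqrt\kappa)}$ calls, even with Gaussian noise, no constraints, and dimension logarithmic in $C_0/\eps$. The complexity of optimal feedback is therefore the exponential of the classical complexity $\Theta(\sqrt\kappa\log(C_0/\eps))$ of convex optimization, and a policy gradient method attains it.
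\end{abstract}

\section{Introduction}

Policy gradient methods are used in continuous control mainly because they can search over nonlinear feedback laws. Their complexity theory, however, is mostly about linear ones. \citet{fazel} proved global convergence with polynomial complexity for the linear quadratic regulator (LQR), and listed nonlinear policies and variance reduction among the questions left open. Much of the subsequent theory treats other problems in which a linear controller is optimal, or accepts the best linear controller as the benchmark.

Two difficulties appear when the optimal policy is nonlinear. A fixed parametric class may contain no good policy, and representing a general function of the state takes space exponential in the dimension. It is then unclear whether a policy gradient method, or any other method, can be globally optimal and efficient at once.

This work answers the question for linear systems with smooth, strongly convex costs, by proving upper and lower bounds that match up to a constant factor in the exponent.

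\subsection{The optimal control problem}\label{sec:problem}

The \emph{linear convex regulator} is the problem
\begin{eqnarray*}
&\textrm{minimize} & C(u):=\E\left[\sum_{t=0}^\infty \gamma^t c(x_t,u_t)\right]\\
&\textrm{such that} & x_{t+1}=Ax_t+Bu_t+w_t\,,\quad u_t\in U\,.
\end{eqnarray*}
Here $x_t\in\bR^d$, the set $U\subseteq\bR^k$ is closed and convex and contains $0$, and $\gamma\in(0,1]$. The disturbances $w_t$ are i.i.d.\ and independent of the possibly random state $x_0$. The input may be any randomized function of the states seen so far. The optimal cost is $C^*$, and a controller is \emph{$\eps$-optimal} if its cost is at most $C^*+\eps$.

Let $\Gamma_0=\binom{0}{I}$ and $\Gamma_j=\binom{A^{j-1}B}{0}$ for $j\ge1$. These matrices form the impulse response from the input to the state-input pair. The assumptions are as follows.
\begin{itemize}
\item[(A1)] $c\ge0$, $\nabla c$ is $L$-Lipschitz, and $c(x,u)-\frac\alpha2\|u\|^2$ is convex on $\bR^{d+k}$, with $\alpha>0$.
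\item[(A2)] The cost $C_0:=C(0)$ of the zero input is finite.
\item[(A3)] For some $\tau\ge2$, and with $\lambda:=1-1/\tau$, the gain
$G:=\sum_{j\ge0}(\gamma/\lambda)^{j/2}\|\Gamma_j\|$
is finite.
\end{itemize}
The number $\tau$ measures how long the plant remembers an input. A valid $\tau$ exists whenever $\sqrt\gamma A$ is stable. If $A$ is stable, then $\tau$ and $G$ can be bounded uniformly in $\gamma$. Define
\[
\Lambda:=LG^2\,,\qquad \kappa:=\Lambda/\alpha\ \ge 1\,.
\]

The noisy LQR with saturating inputs and a stable $A$ is an example. Unstable plants are covered if $U=\bR^k$, the cost is strongly convex in $(x,u)$, and a stabilizing gain $K_0$ is given: substitute $u_t=-K_0x_t+u_t'$. With $\gamma=1$, $w_t=0$ and a quadratic cost, this is the problem of \citet{fazel}.

{\bf Planning with a known model.\/} Without disturbances, the problem is an ordinary convex program in the input sequence. For such programs, $\Theta(\sqrt\kappa\log(C_0/\eps))$ gradient evaluations are sufficient and in general necessary \citep{ny,nesterov}. With disturbances, each input must take account of how later inputs will react to noise not yet seen. The two standard ways of doing so are to discretize the state space, which is exponential in $d$, and to build a scenario tree, which is exponential in the horizon. Knowing the model does not remove this obstacle.

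\subsection{Contributions of this work}

\begin{itemize}
\item (Global convergence) A sample based accelerated policy gradient method converges linearly to the optimum over all causal policies. It is $\eps$-optimal with
$O\big((3C_0/\eps)^{3\sqrt\kappa\log(32\tau)}\big)$
simulator calls per time step (Theorem~\ref{thm:upper}). For fixed $\kappa$ and $\tau$, its work is polynomial in the dimension and in $C_0/\eps$, uniformly as $\gamma\to1$. There is no function approximation error and no assumption on the form of the optimal policy.
\item (Optimality) Every algorithm needs $(C_0/\eps)^{\Omega(\sqrt\kappa)}$ evaluations of the cost, already for $\tau=2$ (Theorem~\ref{thm:lower}). So for bounded $\tau$ the optimal exponent is $\Theta(\sqrt\kappa)$, with no logarithmic gap.
\item (The limit of the LQR guarantee) The hard instances have Gaussian noise, nilpotent dynamics and no constraints. Consequently, a guarantee that is polynomial in all the problem parameters at once, as for the LQR, is impossible for general smooth, strongly convex costs given by a simulator.
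\end{itemize}

Each bound rests on one main idea. In the upper bound, the energy that the accelerated method dissipates pays for the variance of its own rollouts. The recursion of rollouts then needs to branch only by a constant factor per iteration, however large $\kappa$ is. In the lower bound, recursive secret sharing is embedded in a smooth convex cost so that each time step multiplies the number of required queries by a constant, while weakening the signal only by a factor $1-O(\kappa^{-1/2})$.

\subsection{Related work}

{\bf Policy gradient approaches.\/} See \citet{hu} for a survey of the work that followed \citet{fazel}. Beyond linear policies, \citet{han} prove global convergence for small, structured perturbations of the LQR. \citet{reisinger} prove linear convergence of an exact gradient iteration over feedback functions for certain finite horizon diffusions. For convex costs, \citet{agarwal} compete with the best linear controller. For bounded inputs, \citet{hokayem} optimize over a tractable restricted class of disturbance feedback policies.

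{\bf Stochastic programming approaches.\/} The sample bounds of \citet{sn} and \citet{lanzhou} are exponential in the number of stages. Bounds for dual dynamic programming can be mild in the horizon but are then exponential in the dimension \citep{lan,leclere}. \citet{barros} give a variant with dimension-free complexity for strongly convex problems with finitely many stages.

The closest algorithm is that of \citet{zj}. They run mirror descent in the space of all policies and evaluate the iterates recursively, only at the histories that are needed. That principle is also used here. For accuracy $\eps$ per stage in general convex problems, their horizon-free bound is $\exp(O(\eps^{-2}))$ calls per stage. They also develop an accelerated extension for smooth and strongly convex objectives. To our knowledge, no bound polynomial in $1/\eps$ and free of both dimension and horizon was known for the problem above, nor was the optimal dependence on $\kappa$.

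{\bf Recursive Monte Carlo approaches.\/} Sparse sampling \citep{kmn} plans in a discounted Markov decision process at a cost independent of the number of states. \citet{beck} obtain a cost polynomial in $1/\eps$ by using multilevel Picard iteration \citep{e}, which builds on multilevel Monte Carlo \citep{heinrich,giles}. Their result is for finite action sets, and its exponent grows as the discount factor approaches one. The telescoping estimator below comes from this line of work. Bounding a variance by a Bregman divergence is familiar from finite sum optimization \citep{katyusha,driggs}. The lower bound uses the secret sharing scheme of \citet{shamir}, in a recursive pattern suggested by the sum-check protocol \citep{lfkn}.

\section{Preliminaries and Background}

\subsection{Exact gradients over all policies}

Let $\omega_t$ denote the random numbers that the controller draws at time $t$. They are independent over time and independent of $x_0$ and the disturbances. Let $\cF_t$ be generated by $x_0$, $w_0,\dots,w_{t-1}$ and $\omega_0,\dots,\omega_t$. Every causal controller produces an input process adapted to $(\cF_t)$. Conversely, every adapted process can be implemented, because $w_t=x_{t+1}-Ax_t-Bu_t$. A policy is therefore identified with its input process.

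For processes, write
\[
\langle u,v\rangle:=\E\sum_{t\ge0}\gamma^tu_t^\top v_t\,,\qquad \|u\|^2:=\langle u,u\rangle\,.
\]
For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm. Let $\cH$ be the Hilbert space of adapted $\bR^k$-valued processes of finite norm, and let $\cK\subseteq\cH$ consist of the $U$-valued ones. Projection onto $\cK$ applies the Euclidean projection $\Pi_U$ to each input. Define
\[
X_t(u):=(x_t,u_t)\,,\qquad Z_t(u):=\nabla c(X_t(u))\,,
\]
where $x_t$ is the state produced by $u$.

\begin{lemma}\label{lem:gradient}
(Policy gradient) The cost is finite and differentiable on $\cH$, and
\[
\nabla C(u)_t=\E\Big[\sum_{j\ge0}\gamma^j\,\Gamma_j^\top Z_{t+j}(u)\,\Big|\,\cF_t\Big]\,.
\]
Also, $\|Z(u)\|^2\le2LC(u)$ and $\|X(u')-X(u)\|\le G\|u'-u\|$.
\end{lemma}

\begin{proof}
By linearity, $X(u+h)=X(u)+\Gamma h$, where $(\Gamma h)_t=\sum_{j\le t}\Gamma_jh_{t-j}$. A delay of $j$ steps has norm $\gamma^{j/2}$, so $\|\Gamma h\|\le G\|h\|$. A nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla c\|^2\le2Lc$, which bounds $Z(u)$. Thus, whenever $C(u)$ is finite,
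\[
0\le C(u+h)-C(u)-\langle Z(u),\Gamma h\rangle\le\tfrac L2\|\Gamma h\|^2\,.
\]
Taking $u=0$ shows that $C$ is finite on $\cH$. The formula follows by exchanging the sums in $\langle Z(u),\Gamma h\rangle$ and using that $h_t$ is $\cF_t$-measurable.
\end{proof}

\subsection{Review: recursive and multilevel rollouts}

Lemma~\ref{lem:gradient} suggests a way to run a gradient method without storing a policy. To evaluate iterate $n+1$ at the current history, simulate rollouts of iterate $n$. Each step of those rollouts calls for rollouts of iterate $n-1$, and so on. The batch sizes of the iterations therefore multiply. If $\sqrt\kappa\log(1/\eps)$ iterations each use a batch of size polynomial in $1/\eps$, the total is $\exp(\Theta(\sqrt\kappa\log^2(1/\eps)))$, which is not polynomial.

A multilevel estimator writes the current gradient as a sum of differences between the gradients of consecutive iterates. Early differences are cheap and receive many samples. Recent differences are expensive but small, and receive few. The total cost is governed by the ratio between the sample sizes of adjacent levels. In analyses based on contraction, such as that of \citet{beck}, this ratio grows as the contraction weakens. Here it will be $8$ for every $\kappa$.

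\section{The Optimization Landscape}\label{sec:landscape}

The cost is not convex in the feedback law, even for the LQR \citep{fazel}. It is convex in the input process, which is the usual viewpoint of stochastic programming. Define
\[
\cB(u',u):=C(u')-C(u)-\langle\nabla C(u),u'-u\rangle\,.
\]

\begin{lemma}\label{lem:bregman}
(Convexity and smoothness) For all $u,u'\in\cH$,
\[
\frac\alpha2\|u'-u\|^2\le\cB(u',u)\le\frac\Lambda2\|u'-u\|^2
\qquad\textrm{and}\qquad
\|Z(u')-Z(u)\|^2\le2L\,\cB(u',u)\,.
\]
\end{lemma}

\begin{proof}
$\cB(u',u)$ is the expected discounted sum of $c(z')-c(z)-\nabla c(z)^\top(z'-z)$, at $z=X_t(u)$ and $z'=X_t(u')$. By (A1), this quantity lies between $\frac\alpha2\|u_t'-u_t\|^2$ and $\frac L2\|z'-z\|^2$. It is also at least $\frac1{2L}\|\nabla c(z')-\nabla c(z)\|^2$, as holds for any convex function with $L$-Lipschitz gradient \citep[Theorem 2.1.5]{nesterov}.
\end{proof}

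The last inequality of the lemma controls gradients along individual trajectories, before the conditional expectation is taken. This is what makes it a bound on the variance of rollouts.

\begin{corollary}\label{cor:opt}
(The optimal policy) There is a unique optimal policy $u^*$. It lies in $\cK$ and does not depend on the $\omega_t$. For all $u\in\cK$, it holds that $C(u)-C^*\ge\frac\alpha2\|u-u^*\|^2$.
\end{corollary}

\begin{proof}
Applying (A1) at the midpoint of $X_t(u)$ and $X_t(0)$ gives $\frac\alpha4\|u_t\|^2\le c(X_t(u))+c(X_t(0))$. So every admissible policy of finite cost is in $\cK$. Existence, uniqueness and the inequality follow from strong convexity on this closed convex set. Averaging $u^*$ over all the $\omega_t$ gives a policy in $\cK$ whose cost is no larger, by Jensen's inequality. That policy must equal $u^*$.
\end{proof}

Let $q:=1/(2\sqrt\kappa)$. Consider Nesterov's method with gradient errors $e^n\in\cH$, started from $u^0=y^0=0$:
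\begin{equation}\label{eq:agd}
u^{n+1}=\Pi_U\Big(y^n-\frac{\nabla C(y^n)+e^n}{4\Lambda}\Big)\,,\qquad
y^{n+1}=u^{n+1}+\frac{1-q}{1+q}\,(u^{n+1}-u^n)\,.
\end{equation}
Put $v^0:=0$ and $v^{n+1}:=u^n+(u^{n+1}-u^n)/q$. Define the energy and the dissipation by
\[
\Phi_n:=C(u^n)-C^*+\frac\alpha2\|v^n-u^*\|^2\,,\qquad
S_n:=\frac12\cB(u^n,y^n)+\Lambda\|u^{n+1}-y^n\|^2\,,
\]
with $S_{-1}:=C_0$. Finally, let $D^0:=Z(0)$ and $D^n:=Z(y^n)-Z(y^{n-1})$ for $n\ge1$.

\begin{lemma}\label{lem:dissipation}
(Dissipation) Suppose $e^n$ is orthogonal to $u^n$, $y^n$ and $u^*$. Then
\begin{align}
\Phi_{n+1}+S_n&\le(1-q)\Phi_n+\frac{\|e^n\|^2}{2\Lambda}\,,\label{eq:energy}\\
\frac{\|D^n\|^2}{2L}&\le4S_n+S_{n-1}\,.\label{eq:increments}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:upper}. The textbook analysis discards $S_n$. Here it is kept, because the multilevel estimator has variance controlled by the $D^n$, and Equation~\ref{eq:increments} bounds these by the dissipation with constants that do not involve $\kappa$.

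\section{Main Results}

{\bf Notation.\/} A \emph{query} is an evaluation of $c$ and $\nabla c$ at one point. A \emph{basic operation} is a query, a sample of the disturbance, a biased coin flip, a projection onto $U$, or $O((d+k)^2)$ arithmetic operations on real numbers. Logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\subsection{Upper bound: sample based policy gradient}

\begin{algorithm}[t]
\caption{Multilevel Accelerated Policy Gradient with $N$ iterations}
\label{algo}
{\bf Controller.} Set $x^l_0=x_0$ for $0\le l<N$. At each time $t$:
\begin{algorithmic}[1]
\STATE Compute $(u^l_t,y^l_t)_{l\le N}=\Act(N;x^0_t,\dots,x^{N-1}_t)$ and apply the input $u^N_t$.
\STATE Observe $x_{t+1}$, recover $w_t$, and set $x^l_{t+1}=Ax^l_t+By^l_t+w_t$ for $l<N$.
\end{algorithmic}
\medskip
$\Act(n;x^0,\dots,x^{n-1})$:
\begin{algorithmic}[1]
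\STATE Set $u^0=y^0=0$.
\FOR{$i=0,\dots,n-1$}
\STATE For $0\le m\le i$, let $\widehat\nabla^{i,m}$ be the mean of $8^{i-m+1}$ independent calls to $\Roll(m;(x^l,y^l)_{l\le m})$.
\STATE Set $u^{i+1}=\Pi_U\big(y^i-\frac1{4\Lambda}\sum_{m\le i}\widehat\nabla^{i,m}\big)$ and $y^{i+1}=u^{i+1}+\frac{1-q}{1+q}(u^{i+1}-u^i)$.
\ENDFOR
\STATE Return $(u^l,y^l)_{l\le n}$.
\end{algorithmic}
\medskip
$\Roll(m;(x^l,y^l)_{l\le m})$, working on local copies of its arguments:
\begin{algorithmic}[1]
\STATE Draw $J\in\{0,1,\dots\}$ with $\Pr(J\ge j)=\lambda^j$.
\FOR{$j=0,\dots,J$}
\STATE Set $\delta_j=\nabla c(x^m,y^m)-\nabla c(x^{m-1},y^{m-1})$, omitting the second term if $m=0$.
\STATE If $j<J$: draw one disturbance $w$, set $x^l\leftarrow Ax^l+By^l+w$ for all $l\le m$, and then obtain new values $y^0,\dots,y^m$ from $\Act(m;x^0,\dots,x^{m-1})$.
\ENDFOR
\STATE Return $\sum_{j\le J}(\gamma/\lambda)^j\,\Gamma_j^\top\delta_j$.
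\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} keeps one simulated copy of the plant for each iterate. All copies are driven by the disturbances that actually occur, and only the last iterate acts on the real plant. Between time steps the controller stores $Nd$ numbers. It needs no training phase.

\begin{theorem}\label{thm:upper}
(Global Convergence over All Policies) Suppose (A1)--(A3) hold. For every $N$, the inputs of Algorithm~\ref{algo} lie in $U$ and satisfy
\[
C(u^N)-C^*\le3C_0\Big(1-\frac1{2\sqrt\kappa}\Big)^N\,.
\]
The expected number of basic operations per time step is $O((32\tau)^N)$. In particular, for $0<\eps\le C_0$ and $N=\lceil2\sqrt\kappa\log(3C_0/\eps)\rceil$, the controller is $\eps$-optimal and uses
\[
O\Big(\big(3C_0/\eps\big)^{3\sqrt\kappa\,\log(32\tau)}\Big)
\]
basic operations per time step in expectation.
\end{theorem}

Neither the model nor the derivatives of the cost have to be supplied.

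\begin{corollary}\label{cor:values}
(Black-box simulation) Let $\gamma<1$. Suppose $A$, $B$, $c$ and the law of $w$ are available only through a simulator $(x,u)\mapsto(Ax+Bu+w,\,c(x,u))$ that can be rerun with the same $w$. Then a $2\eps$-optimal controller is obtained with a number of simulator calls per time step that is $O(d+k)$ times the bound of Theorem~\ref{thm:upper}.
\end{corollary}

\subsection{Lower bound: all algorithms}

The lower bound applies to any randomized controller. It may know the dynamics and the noise law, and it may use unlimited computation and memory. Only its queries are counted, including the cost observations of any training episodes.

\begin{theorem}\label{thm:lower}
(Optimality of the Exponent) There are absolute constants $a,b,\kappa_0>0$ for which the following holds. Let
\[
\bar\kappa\ge\kappa_0\,,\qquad 1-\bar\kappa^{-1/2}\le\gamma<1\,,\qquad \varrho\ge\Big(\frac{\bar\kappa}{1-\gamma}\Big)^{b}\,.
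\]
Then there are a linear system and a finite family $\cC$ of costs such that:
\begin{itemize}
\item $U=\bR^k$, $x_0=0$, the disturbance is Gaussian, $A$ is nilpotent, $\|A\|,\|B\|\le1$, and $d+k=O(\bar\kappa^{5/2}\log\varrho)$.
\item Every $c\in\cC$ is strongly convex in $(x,u)$ and satisfies (A1)--(A3), with the same $\alpha$, $L$ and $C_0$, with $\tau=2$, and with $\kappa\le\bar\kappa$.
\item Let $\eps=C_0/\varrho$. A controller that is $\eps$-optimal for every $c\in\cC$ must, for some $c\in\cC$, make at least
\[
(C_0/\eps)^{a\sqrt{\bar\kappa}}
\]
queries in expectation before it applies its first input.
\end{itemize}
\end{theorem}

Take $\gamma=1-\bar\kappa^{-1/2}$ and charge any training to the first time step. The two theorems then combine as follows.

\begin{corollary}\label{cor:tight}
(Complexity of the linear convex regulator) Consider the problems with $\tau=2$, $\kappa\le\bar\kappa$, and arbitrary dimension and discount factor. Let $\mathcal Q(\bar\kappa,\varrho)$ be the least worst-case expected number of queries per time step with which $(C_0/\varrho)$-optimality can be guaranteed on this class. For $\bar\kappa\ge\kappa_0$ and $\varrho\ge\bar\kappa^{3b/2}$,
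\[
\log\mathcal Q(\bar\kappa,\varrho)=\Theta\big(\sqrt{\bar\kappa}\,\log\varrho\big)\,.
\]
\end{corollary}

When $\varrho=\bar\kappa^{3b/2}$, the dimension, the horizon $1/(1-\gamma)$ and the ratio $C_0/\eps$ of the hard instances are all polynomial in $\bar\kappa$. The number of queries is $\bar\kappa^{\Omega(\sqrt{\bar\kappa})}$, so no bound polynomial in all these quantities exists.

\paragraph{Proof Sketch}
Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. Algorithm~\ref{algo} is shown to be an instance of Equation~\ref{eq:agd}, with unbiased errors whose variances are geometric averages of the $\|D^m\|^2$. When Lemma~\ref{lem:dissipation} is summed over the iterations, these variances are absorbed by the dissipation.

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}, in three steps.
\begin{enumerate}
\item A bit is shared recursively over a binary tree of depth $T$, so that $2^{T/2}$ leaves reveal nothing about it.
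\item The signs of the disturbances choose a path in the tree. A convex cost is built for which the optimal inputs nearly encode the labels along this path. Each query reveals the label of at most one leaf.
\item The first optimal input encodes the bit, with amplitude $e^{-O(T/\sqrt{\bar\kappa})}$ up to factors polynomial in $\bar\kappa$. An $\eps$-optimal controller must therefore recover the bit for $T$ of order $\sqrt{\bar\kappa}\log(C_0/\eps)$.
\end{enumerate}
No attempt has been made to optimize the constants.

\section{Conclusions and Discussion}

The global convergence of policy gradient does not depend on the optimal policy being linear, and for fixed conditioning neither does polynomial complexity. What changes outside the LQR is the role of the condition number: it moves from a prefactor into the exponent of the accuracy. This is unavoidable, and momentum together with multilevel variance reduction gives the best possible order of that exponent.

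{\bf Scope of the results.} The upper bound uses a simulator that can be reset, and it spends its computation while the controller runs. It is a complexity statement, and the method as written is not practical for large $\kappa$. The lower bound counts queries to a general convex cost. It does not apply to a quadratic cost with input constraints, which a few queries identify.

{\bf Open Problems.}
\begin{itemize}
\item Long memory: The bounds differ by a factor $\log\tau$ in the exponent when $\tau$ is unbounded. Is this factor necessary?
\item Noise of moderate size: The disturbances in the hard instances have a variance that grows with $C_0/\eps$. Nondegenerate Gaussian noise of a fixed scale may smooth the problem enough to allow a smaller exponent.
\item Nonlinear dynamics: The convergence argument relies mainly on the inequalities of Lemma~\ref{lem:bregman}. It would be useful to identify the nonlinear plants that satisfy them.
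\end{itemize}

\appendix

\section{Analysis: the upper bound}\label{app:upper}

\subsection{One step of the accelerated method}

\begin{proof} (of Lemma~\ref{lem:dissipation})
Write $y=y^n$, $u^+=u^{n+1}$ and $e=e^n$. For every $z\in\cK$, the projection in Equation~\ref{eq:agd} satisfies
\[
\langle\nabla C(y)+e,\,u^+-z\rangle\le4\Lambda\langle y-u^+,\,u^+-z\rangle\,.
\]
By the definition of $\cB$, we have $C(u^+)-C(z)=\langle\nabla C(y),u^+-z\rangle+\cB(u^+,y)-\cB(z,y)$. With Lemma~\ref{lem:bregman}, this gives
\[
C(u^+)\le C(z)-\cB(z,y)+4\Lambda\langle y-u^+,u^+-z\rangle+\langle e,z-u^+\rangle+\frac\Lambda2\|u^+-y\|^2\,.
\]
Average this inequality for $z=u^n$ and $z=u^*$, with weights $1-q$ and $q$, and let $p=(1-q)u^n+qu^*$. Since $e$ is orthogonal to $p-y$,
\[
\langle e,p-u^+\rangle=\langle e,y-u^+\rangle\le\frac{\|e\|^2}{2\Lambda}+\frac\Lambda2\|u^+-y\|^2\,.
\]
Also, $2\langle y-u^+,u^+-p\rangle=\|y-p\|^2-\|u^+-p\|^2-\|u^+-y\|^2$. Therefore
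\begin{align}
&C(u^+)-C^*+2\Lambda\|u^+-p\|^2+(1-q)\cB(u^n,y)+\Lambda\|u^+-y\|^2\nonumber\\
&\qquad\le(1-q)(C(u^n)-C^*)+2\Lambda\|y-p\|^2-q\,\cB(u^*,y)+\frac{\|e\|^2}{2\Lambda}\,.\label{eq:combined}
\end{align}
The definitions give $(1+q)y=u^n+qv^n$, and hence
\[
u^+-p=q\,(v^{n+1}-u^*)\,,\qquad y-p=q\,\big((1-q)v^n+qy-u^*\big)\,.
\]
As $2\Lambda q^2=\alpha/2$, the first identity shows $2\Lambda\|u^+-p\|^2=\frac\alpha2\|v^{n+1}-u^*\|^2$. The second identity, convexity of the squared norm and Lemma~\ref{lem:bregman} show
\[
2\Lambda\|y-p\|^2\le(1-q)\frac\alpha2\|v^n-u^*\|^2+q\,\cB(u^*,y)\,.
\]
Substituting into Equation~\ref{eq:combined} and using $1-q\ge1/2$ proves Equation~\ref{eq:energy}.

For $n\ge1$, Lemma~\ref{lem:bregman} gives
\begin{align*}
\|D^n\|^2&\le2\|Z(y^n)-Z(u^n)\|^2+2\|Z(u^n)-Z(y^{n-1})\|^2\\
&\le4L\,\cB(u^n,y^n)+2L\Lambda\|u^n-y^{n-1}\|^2\ \le\ 2L\,(4S_n+S_{n-1})\,.
\end{align*}
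For $n=0$, Lemma~\ref{lem:gradient} gives $\|D^0\|^2\le2LC_0=2LS_{-1}$. This proves Equation~\ref{eq:increments}.
\end{proof}

\subsection{The gradient estimator}

From now on, $u^n=(u^n_t)_{t\ge0}$ and $y^n=(y^n_t)_{t\ge0}$ are the processes computed by the controller's own calls to $\Act(N;\cdot)$, and $\widehat\nabla^{n,m}_t$ are the averages formed in those calls. The copy $x^m_t$ is the state produced by $y^m$, so $(x^m_t,y^m_t)=X_t(y^m)$.

\begin{lemma}\label{lem:variance}
(Bias and variance) All $u^n$ and $y^n$ belong to $\cH$. For $n<N$ they satisfy Equation~\ref{eq:agd}, with an error $e^n$ that is orthogonal to $u^n$, $y^n$ and $u^*$, and
\[
\|e^n\|^2\le G^2\sum_{m=0}^n8^{-(n-m+1)}\|D^m\|^2\,.
\]
\end{lemma}

\begin{proof}
Split $\omega_t$ into independent parts $\omega^0_t,\omega^1_t,\dots$. The part $\omega^i_t$ supplies all the randomness used in iteration $i$ of the controller's call at time $t$, including its recursive calls. Let $\cG^n_t\subseteq\cF_t$ be generated by $x_0$, by $w_0,\dots,w_{t-1}$, and by the $\omega^i_s$ with $s\le t$ and $i<n$. By induction on $m$, both $u^m_t$ and the array
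\[
Y^m_t:=(x^l_t,y^l_t)_{l\le m}
\]
are $\cG^m_t$-measurable.

The first $m$ iterations of $\Act(N;\cdot)$ are exactly $\Act(m;\cdot)$. So $Y^m_{t+1}$ is obtained from $Y^m_t$ by advancing the states with a fresh disturbance and calling $\Act(m;\cdot)$ with fresh randomness. Thus $(Y^m_t)_t$ is a time homogeneous Markov chain with respect to $(\cF_t)$, and $\Roll(m;\cdot)$ simulates this same chain. Moreover, $D^m_t$ is the function of $Y^m_t$ that $\Roll$ records as $\delta_j$.

Suppose inductively that the iterates up to index $n$ are in $\cH$, so that $\|D^m\|<\infty$ for $m\le n$. Take $J$ independent of everything else, with $\Pr(J\ge j)=\lambda^j$, and define
\[
R^m_t:=\sum_{j\ge0}\mathbf 1\{J\ge j\}\,(\gamma/\lambda)^j\,\Gamma_j^\top D^m_{t+j}\,.
\]
An advance of $j$ steps has norm at most $\gamma^{-j/2}$, so the triangle inequality gives
\begin{equation}\label{eq:rollout}
\|R^m\|\le\sum_{j\ge0}\lambda^{j/2}(\gamma/\lambda)^j\,\|\Gamma_j\|\,\gamma^{-j/2}\,\|D^m\|=G\,\|D^m\|\,.
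\end{equation}
Since $\sum_{m\le n}D^m=Z(y^n)$, Lemma~\ref{lem:gradient} gives $\sum_{m\le n}\E[R^m_t|\cF_t]=\nabla C(y^n)_t$.

The rollouts of iteration $n$ at time $t$ start from $\cG^n_t$-measurable arrays and use $\omega^n_t$, which is independent of $\cG^n_t$. Given $\cG^n_t$, they are therefore independent, and each one at level $m$ has the law of $R^m_t$ given $Y^m_t$. By the Markov property, this is also the law of $R^m_t$ given $\cF_t$. Hence
\[
e^n_t:=\sum_{m\le n}\widehat\nabla^{n,m}_t-\nabla C(y^n)_t
\]
satisfies
\[
\E[e^n_t|\cG^n_t]=0\,,\qquad \E\|e^n_t\|^2\le\sum_{m\le n}8^{-(n-m+1)}\,\E\|R^m_t\|^2\,.
\]
Summing with weights $\gamma^t$ and using Equation~\ref{eq:rollout} proves the variance bound. It follows that $u^{n+1},y^{n+1}\in\cH$, which completes the induction. Finally, $u^n_t$ and $y^n_t$ are $\cG^n_t$-measurable, and so is $u^*_t$ by Corollary~\ref{cor:opt}. This gives the orthogonality.
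\end{proof}

\subsection{Convergence and operation count}

\begin{proof} (of Theorem~\ref{thm:upper})
Lemmas~\ref{lem:dissipation} and~\ref{lem:variance}, together with $\Lambda=LG^2$, give
\[
\Phi_{n+1}+S_n\le(1-q)\Phi_n+\sum_{m=0}^n8^{-(n-m+1)}(4S_m+S_{m-1})\,.
\]
Let $\rho=1/(1-q)\le2$ and $\Sigma=\sum_{n=0}^{N-1}\rho^{n+1}S_n$. Multiply by $\rho^{n+1}$ and sum over $n<N$. Since $\sum_{i\ge0}\rho^i8^{-(i+1)}\le1/6$,
\[
\rho^N\Phi_N+\Sigma\le\Phi_0+\frac16\sum_{m=0}^{N-1}\rho^{m+1}(4S_m+S_{m-1})\le\Phi_0+\frac16\,(4\Sigma+2\Sigma+2C_0)\,.
\]
The terms in $\Sigma$ cancel. Corollary~\ref{cor:opt} gives $\Phi_0\le2C_0$, so
\[
C(u^N)-C^*\le\Phi_N\le3C_0(1-q)^N\,.
\]

Next, let $W_n$ be the expected number of basic operations in $\Act(n;\cdot)$. It does not depend on the arguments. A rollout at level $m$ makes $J$ calls to $\Act(m;\cdot)$. It uses $O((J+1)(m+1))$ further operations, with its output computed by one backward pass through $A^\top$. As $\E[J+1]=\tau$, there is an absolute constant $K$ for which $V_n:=W_n+K(n+1)$ satisfies, for $n\ge1$,
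\[
V_n\le2K(n+1)+\tau\sum_{i<n}\sum_{m\le i}8^{i-m+1}V_m\le3\tau\sum_{m<n}8^{n-m}V_m\,.
\]
The last step uses $V_0\ge K$ and $2(n+1)\le8^n$. By induction, $V_n\le8^n(1+3\tau)^nV_0\le(32\tau)^nV_0$. A time step of the controller costs $O(V_N)$.

The stated choice of $N$ makes the error at most $\eps$. It satisfies $N\le3\sqrt\kappa\log(3C_0/\eps)$, because $\kappa\ge1$ and $\eps\le C_0$. This gives the last claim.
\end{proof}

\begin{proof} (of Corollary~\ref{cor:values})
A call at $(0,0)$ samples $w$, and $d+k+1$ calls with a common $w$ determine $A$ and $B$. Replace $\nabla c$ by forward differences with increment $h$. This takes $d+k+1$ cost values and has error at most $\zeta=Lh\sqrt{d+k}$ at every point.

Run the exact and the modified algorithms with the same randomness, and mark the latter with tildes. The pair of arrays $(Y^m_t,\widetilde Y^m_t)$ is again a Markov chain, which the coupled rollouts simulate. The argument for Equation~\ref{eq:rollout} therefore bounds the distance between the two gradient estimates of iteration $n$ by
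\[
G\sum_{m\le n}\|D^m-\widetilde D^m\|\le2\sum_{m\le n}\Big(\Lambda\|y^m-\widetilde y^m\|+\frac{G\zeta}{\sqrt{1-\gamma}}\Big)\,.
\]
Projections are nonexpansive, so induction gives $\|u^N-\widetilde u^N\|\le2^{O(N)}h\sqrt{(d+k)/(1-\gamma)}$. By Lemmas~\ref{lem:gradient} and~\ref{lem:bregman},
\[
C(\widetilde u^N)\le C(u^N)+\sqrt{2\Lambda C(u^N)}\,\|u^N-\widetilde u^N\|+\frac\Lambda2\|u^N-\widetilde u^N\|^2\,.
\]
This is at most $C(u^N)+\eps$ for small $h$. The number of calls does not depend on $h$.
\end{proof}

\section{Analysis: the lower bound}\label{app:lower}

Notation in this section is local to it. Take $\kappa_0=160^2$. Let $\eta$ be the power of two with
\[
5/\sqrt{\bar\kappa}\le\eta<10/\sqrt{\bar\kappa}\,.
\]
Then $\eta\le1/16$ and $\gamma\ge1-2\eta$. Let $D=1/\eta$, and let $\bF$ be the field with $D^2=2^n$ elements. The depth $T$ is a positive multiple of $n$, chosen at the end.

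\subsection{Hiding a bit in a tree}

A \emph{sharing} of a symbol $s\in\bF$ is a string $(f(z))_{z\in\bF}$ of length $2^n$, where $f$ is a polynomial of degree at most $D$ whose coefficient of $z^D$ is $s$. In a \emph{random sharing}, the other $D$ coefficients are independent and uniform. Two standard facts are needed.
\begin{itemize}
\item Any $D$ entries of a random sharing are independent and uniform, whatever $s$ is. This follows from interpolation.
\item Sharings of different symbols agree in at most $D$ positions, which is a fraction $\eta$ of all positions. This follows by counting roots.
\end{itemize}

For a string $\sigma$ of even length, let $\sigma[-1]$ and $\sigma[+1]$ be its two halves. Label the binary tree of depth $T$ as follows, indexing children by $\beta\in\{\pm1\}$. The root receives a random sharing of a secret $s^*$. The child $\beta$ of a node with label $\sigma$ receives $\sigma[\beta]$, unless this is a single symbol. In that case it receives a fresh random sharing of that symbol. Labels at depth $j$ thus have length $m_j=2^{n-(j\bmod n)}$, and resharing occurs at the depths divisible by $n$. Put
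\[
N_0:=(D+1)^{T/n}>2^{T/2}\,.
\]

\begin{lemma}\label{lem:secret}
(Secrecy) If a randomized algorithm adaptively reads the labels of fewer than $N_0$ leaves, then the law of its output does not depend on $s^*$.
\end{lemma}

\begin{proof}
First consider a fixed set $S$ of fewer than $N_0$ leaves. The claim is that the joint law of their labels is the same for all $s^*\in\bF$. Use induction on $T/n$. For $T=0$, the set is empty.

Otherwise, call a node at depth $n$ heavy if at least $(D+1)^{T/n-1}$ leaves of $S$ lie below it. At most $D$ nodes are heavy. Given the root label, the subtrees at depth $n$ are independent, and each has one entry of the root label as its secret. By induction, the labels of $S$ below a node that is not heavy have a law that does not depend on its secret. The secrets of the heavy nodes are independent and uniform for every $s^*$. This proves the claim.

Now fix the randomness of an adaptive algorithm. Any given transcript occurs exactly when a fixed set of fewer than $N_0$ leaves has specified labels. Its probability therefore does not depend on $s^*$.
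\end{proof}

\subsection{Convex links between consecutive levels}

Encode $\sigma\in\bF^m$ as the unit vector $e(\sigma)=m^{-1/2}(\mathbf 1_{\sigma_1},\dots,\mathbf 1_{\sigma_m})$, where $\mathbf 1_s$ is the basis vector of $\bR^{\bF}$ indexed by $s$. Let $P_\beta$ be the coordinate projection onto the half $\beta$, so that $P_{-1}+P_{+1}=I$. Let $\Delta(\cdot,\cdot)$ be the fraction of positions in which two strings differ. Then
\begin{equation}\label{eq:hamming}
e(\sigma)^\top\big(e(\sigma)-e(\tilde\sigma)\big)=\Delta(\sigma,\tilde\sigma)\,,\qquad
2\,e(\sigma)^\top P_\beta\big(e(\sigma)-e(\tilde\sigma)\big)=\Delta(\sigma[\beta],\tilde\sigma[\beta])\,.
\end{equation}

For $1\le j\le T$, a \emph{step} at depth $j$ is a triple $(\sigma,\beta,\sigma')$ with $\sigma\in\bF^{m_{j-1}}$ and $\beta\in\{\pm1\}$. It is required that $\sigma'=\sigma[\beta]$ if $n\nmid j$, and that $\sigma'$ is some sharing of $\sigma[\beta]$ if $n\mid j$. The set of steps does not depend on the labelling. Any two steps $(\sigma,\beta,\sigma')$ and $(\tilde\sigma,\beta,\tilde\sigma')$ with the same sign satisfy
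\begin{equation}\label{eq:distance}
\Delta(\sigma',\tilde\sigma')\ge(1-\eta)\,\Delta(\sigma[\beta],\tilde\sigma[\beta])\,.
\end{equation}
Define amplitudes $a_j=(1-4\eta)^{T-j}a_T$, where $a_T\in(0,1/4]$ is fixed below.

\begin{lemma}\label{lem:link}
(Convex link) For $1\le j\le T$ there is a convex function $\phi_j(p,s,v)\ge0$, independent of the labelling, whose gradient is $1$-Lipschitz and which has the following property. Let $(\sigma,\beta,\sigma')$ be a step at depth $j$, and let $s\in\bR$. If $\beta s\ge2$, then at the point $(a_{j-1}e(\sigma),\,s,\,a_je(\sigma'))$,
\[
\nabla_p\phi_j=-2\eta a_jP_\beta\,e(\sigma)\,,\qquad \nabla_v\phi_j=\eta a_j\,e(\sigma')\,.
\]
For all $s$, both partial gradients at this point have norm at most $2$, and $\phi_j(0,s,0)\le s^2+3$.
\end{lemma}

\begin{proof}
To each step associate the point
\[
z(\sigma,\beta,\sigma')=\Big((a_{j-1}I+2\eta a_jP_\beta)\,e(\sigma),\ \ \beta,\ \ (1-\eta)a_j\,e(\sigma')\Big)\,.
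\]
Since $a_{j-1}+2\eta a_j=(1-2\eta)a_j$, each of its three blocks has norm at most $1$. Let $\cP$ be the convex hull of these points, and let $\phi_j=\frac12\mathrm{dist}(\cdot,\cP)^2$. This function is convex. Its gradient is the identity minus the projection onto $\cP$, which is $1$-Lipschitz. The last sentence of the lemma follows from the bounds on the blocks.

Suppose $\beta s\ge2$ and write $z=z(\sigma,\beta,\sigma')$. The point in the statement equals $z+h$, where
\[
h=\big(-2\eta a_jP_\beta\,e(\sigma),\ \ s-\beta,\ \ \eta a_j\,e(\sigma')\big)\,.
\]
It remains to show that $z+h$ projects to $z$. For this it suffices that $h^\top(z-\tilde z)\ge0$ for the point $\tilde z$ of every step $(\tilde\sigma,\tilde\beta,\tilde\sigma')$.

If $\tilde\beta=\beta$, Equation~\ref{eq:hamming} gives
\[
h^\top(z-\tilde z)=\eta a_j^2\Big((1-\eta)\,\Delta(\sigma',\tilde\sigma')-(1-2\eta)\,\Delta(\sigma[\beta],\tilde\sigma[\beta])\Big)\,.
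\]
This is nonnegative by Equation~\ref{eq:distance}, because $(1-\eta)^2\ge1-2\eta$.

If $\tilde\beta=-\beta$, the middle block contributes $2\beta(s-\beta)\ge2$. The outer blocks contribute at least $-2(2\eta+\eta)>-2$.
\end{proof}

\subsection{The hard instances}

The input is $u=(u^{[0]},\dots,u^{[T]})$, where block $j$ has dimension $m_j2^n$. The state is $x=(p,r)$. The part $p\in\bR^k$ stores the previous input, and $r=(r^{[1]},\dots,r^{[T]})\in\bR^T$ is a shift register:
\[
p_{t+1}=u_t\,,\qquad r_{t+1}=\big(r^{[2]}_t,\dots,r^{[T]}_t,\ \xi_{t+1}\big)\,,\qquad x_0=0\,.
\]
The $\xi_t$ are i.i.d.\ $\mathcal N(0,\nu^2)$. Here $A$ is nilpotent, $\|A\|,\|B\|\le1$ and $AB=0$. So (A3) holds with $\tau=2$ and $G=1+\sqrt{2\gamma}\le5/2$.

Fix two smooth functions. The function $\theta:\bR\to[-1,1]$ equals $\mathrm{sign}(s)$ for $|s|\ge1$, and is applied to vectors coordinatewise. The function $\chi:\bR\to[0,1]$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Identify the leaves with the vectors $\ell\in\{\pm1\}^T$, let $\sigma_\ell$ be their labels, and define
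\[
\psi(r,v)=\sum_\ell\chi\big(\|\theta(r)-\ell\|^2+\|v\|^2\big)\ e(\sigma_\ell)^\top v\,.
\]
The cutoffs in this sum have disjoint closed supports that do not depend on the labelling. Hence $|\psi|\le1$, and near any given point $\psi$ depends on the label of at most one leaf, which is determined by the point.

On the support of a summand, the argument of $\chi$ has a gradient of norm $O(1)$ and a diagonal Hessian with entries $O(1)$. So there is an absolute constant $K_0\ge1$, independent of the dimension, with $\|\nabla\psi\|\le K_0$ and $\|\nabla^2\psi\|\le K_0$. Set
\begin{equation}\label{eq:params}
\alpha=\frac{\eta\,(\gamma-1+4\eta)}{2(1+\gamma)(1-4\eta)}\,,\qquad
a_T=\frac{\alpha}{K_0}\,,\qquad
\mu=\frac{\gamma\eta\,a_T}{1-4\eta}\,,\qquad
\nu=\frac{10^5\,T^3}{(\alpha a_0)^2}\,.
\end{equation}
Then $\eta^2/2\le\alpha\le2\eta^2$ and $\mu K_0\le\alpha$. The value of $\alpha$ is chosen so that
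\begin{equation}\label{eq:balance}
2\alpha(1+\gamma)+\eta=\frac{\gamma\eta}{1-4\eta}\,.
\end{equation}
The cost associated with a labelling is
\[
c(x,u)=1+\alpha\big(\|x\|^2+\|u\|^2\big)+\frac\eta2\|u^{[0]}\|^2
+\sum_{j=1}^T\phi_j\Big(p^{[j-1]},\frac{r^{[T]}}{\sqrt T},u^{[j]}\Big)-\mu\,\psi\big(r,u^{[T]}\big)\,.
\]
Let $\cC$ be the family of these costs over all labellings with $s^*\in\{0,1\}$.

\begin{lemma}\label{lem:params}
(Parameters) Every $c\in\cC$ is nonnegative and $\alpha$-strongly convex, and has $2$-Lipschitz gradient. It holds that $\kappa\le\bar\kappa$. The value $C_0$ is the same for all $c\in\cC$, and $C_0=O(T\nu^2/(1-\gamma))$. Each query can be answered by reading at most one leaf label.
\end{lemma}

\begin{proof}
The last term of $c$ has absolute value at most $1$ and Hessian norm at most $\alpha$. This gives nonnegativity and strong convexity. The linear map from $(x,u)$ to the list of all arguments of the $\phi_j$ has norm at most $1$, so $\sum_j\phi_j$ has $1$-Lipschitz gradient. The gradient of $c$ is thus Lipschitz with constant $3\alpha+\eta+1\le2$. With $L=2$,
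\[
\kappa\le\frac{2\,(5/2)^2}{\alpha}\le\frac{25}{\eta^2}\le\bar\kappa\,.
\]
Under the zero input, $p_t=0$ and $\psi=0$. The stage cost then does not depend on the labelling, and it is at most $1+2\|r_t\|^2+3T$. This gives the claims on $C_0$. The claim on queries holds because only $\psi$ depends on the labelling.
\end{proof}

\subsection{The first input reveals the bit}

Fix a labelling, and let $\sigma_{\mathrm{root}}$ be the label of its root.

\begin{lemma}\label{lem:first}
(First input) If $C(u)-C^*\le\eps_0:=\alpha a_0^2/800$, then
\[
\E\big\|u^{[0]}_0-a_0\,e(\sigma_{\mathrm{root}})\big\|^2\le a_0^2/100\,.
\]
\end{lemma}

\begin{proof}
Expand the squared norms in $c$ by blocks. Each term of the total cost then involves only blocks $u^{[j]}_t$ with a single value of $t-j$. Put $v_j=u^{[j]}_j$ for $0\le j\le T$. The terms that involve these variables add up to
\begin{align*}
F(v)=\E\Big[\frac\eta2\|v_0\|^2+\alpha(1+\gamma)\sum_{j=0}^T\gamma^j\|v_j\|^2
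&+\sum_{j=1}^T\gamma^j\phi_j\big(v_{j-1},\xi_j/\sqrt T,v_j\big)\\
&-\gamma^T\mu\,\psi\big((\xi_1,\dots,\xi_T),v_T\big)\Big]\,.
\end{align*}
This functional is $\alpha$-strongly convex on adapted sequences, for the norm given by $\|v\|^2=\E\sum_j\gamma^j\|v_j\|^2$. Let $v^*$ be its minimizer. Replacing $v$ by $v^*$ in $u$ changes no other term of the cost, so $F(v)-F(v^*)\le\eps_0$. Hence
\begin{equation}\label{eq:near}
\|v-v^*\|\le\sqrt{2\eps_0/\alpha}=a_0/20\,.
\end{equation}

The next step locates $v^*$. Let $\beta_j=\mathrm{sign}(\xi_j)$. Let $e_j$ be the encoding of the label at the node $(\beta_1,\dots,\beta_j)$, and consider the adapted sequence $\bar v_j=a_je_j$. Component $j$ of $\nabla F(\bar v)$ is $\E[H_j|\cF_j]$, where
\[
H_j=2\alpha(1+\gamma)\,\bar v_j+\nabla_v\phi_j+\gamma\nabla_p\phi_{j+1}\,,
\]
with the derivatives evaluated along $\bar v$. For $j=0$, the second term is to be read as $\eta\bar v_0$. For $j=T$, the third term is to be read as $-\mu\nabla_v\psi$.

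Let $\mathcal E$ be the event that $|\xi_j|\ge2\sqrt T$ for all $1\le j\le T$. On $\mathcal E$, Lemma~\ref{lem:link} applies at every depth. Also $\nabla_v\psi=e_T$ on $\mathcal E$, because $\theta(\xi_j)=\beta_j$ and $a_T^2<1/4$. By Equation~\ref{eq:balance}, on $\mathcal E$ we therefore have $H_j=\bar H_j$, where
\[
\bar H_j:=\gamma\eta\,a_{j+1}\,(I-2P_{\beta_{j+1}})\,e_j\quad(j<T)\,,\qquad \bar H_T:=0\,.
\]
The sign $\beta_{j+1}$ is uniform and independent of $\cF_j$, and $P_{-1}+P_{+1}=I$. Hence $\E[\bar H_j|\cF_j]=0$.

Outside $\mathcal E$, each of the last two terms of $H_j$ has norm at most $2$, and the expression it equals on $\mathcal E$ has norm at most $1$. So $\|H_j-\bar H_j\|\le6$. The Gaussian density is at most $1/(2\nu)$, which gives $\Pr(\mathcal E^c)\le2T^{3/2}/\nu$. By Jensen's inequality and Equation~\ref{eq:params},
\[
\|\nabla F(\bar v)\|^2\le\sum_{j=0}^T\E\|H_j-\bar H_j\|^2\le\frac{144\,T^{5/2}}{\nu}\le\Big(\frac{\alpha a_0}{20}\Big)^2\,.
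\]
Strong convexity now gives $\|\bar v-v^*\|\le a_0/20$. With Equation~\ref{eq:near}, $\|v-\bar v\|\le a_0/10$. The claim is the component $j=0$ of this bound.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:lower})
Suppose a controller is $\eps_0$-optimal for every $c\in\cC$, and that for every $c\in\cC$ it makes at most $N_0/4$ queries in expectation before its first input. Draw $s^*$ uniformly from $\{0,1\}$ and draw a random labelling.

For $s\in\{0,1\}$, let $E_s$ be the set of vectors $a_0e(\sigma)$ with $\sigma$ a sharing of $s$. The distance between $E_0$ and $E_1$ is at least $a_0\sqrt{2(1-\eta)}\ge a_0$. Guess $s^*$ by choosing the set nearer to $u^{[0]}_0$. By Lemma~\ref{lem:first} and Markov's inequality, the guess is wrong with probability at most $1/25$.

Stop the controller, and guess arbitrarily, if it is about to make its $N_0$-th query. This happens with probability at most $1/4$. Since $x_0=0$, the first input depends on the labelling only through the queries. By Lemma~\ref{lem:params}, the resulting algorithm reads fewer than $N_0$ leaf labels. It finds $s^*$ with probability at least $1-1/25-1/4>1/2$, contradicting Lemma~\ref{lem:secret}. So $\eps_0$-optimality requires more than $N_0/4>2^{T/2-2}$ queries in expectation for some $c\in\cC$.

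It remains to choose $T$. Use Lemma~\ref{lem:params} and Equation~\ref{eq:params}, together with $a_0\ge(\alpha/K_0)e^{-8\eta T}$, $\alpha\ge\eta^2/2$ and $\eta T\le e^{\eta T}$. For an absolute constant $K_1$, these give
\[
\frac{C_0}{\eps_0}=O\Big(\frac{T^7}{(1-\gamma)\,\alpha^5a_0^6}\Big)\,,
\qquad\textrm{and hence}\qquad
\frac{C_0}{\eps_0}\le\frac{K_1\,\eta^{-29}}{1-\gamma}\,e^{55\eta T}\,.
\]
Take the constant $b$ so large that the hypothesis on $\varrho$ implies $K_1\eta^{-29}/(1-\gamma)\le\sqrt\varrho$ and $\log\varrho\ge220$. Let $T$ be the largest multiple of $n$ with $110\,\eta T\le\log\varrho$. Then $C_0/\varrho\le\eps_0$, so the query bound applies to every $(C_0/\varrho)$-optimal controller.

Since $n\eta\le1$, we have $T\ge\log\varrho/(220\eta)\ge16$. Therefore
\[
2^{T/2-2}\ge2^{T/4}\ge\varrho^{\,a\sqrt{\bar\kappa}}\,,\qquad\textrm{with } a=\frac{\log2}{8800}\,.
\]
Finally, $d+k\le2(T+1)\eta^{-4}+T=O(\bar\kappa^{5/2}\log\varrho)$. The remaining properties were shown in Lemma~\ref{lem:params} and in the description of the system.
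\end{proof}

\end{document}
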